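# MINIMAX RARE-EVENT SIMULATION WITH AN APPROXIMATE h-TRANSFORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the conditional probabilities of a rare event for an $n$-step Markov chain are known to within a factor $\kappa$, and that the transition law can be queried one state at a time. Chan, Deng and Lai showed that sequential importance sampling with resampling (SISR) then attains a prescribed relative variance with $O(n\kappa^6)$ particles. We show that its worst-case relative variance with $m$ particles is exactly $(1+K(\kappa)/m)^{n-1}-1$, where $K(x)=(x-1)^2/(4x)$, and that no unbiased procedure making at most $m$ queries per stage has a smaller one. Among all procedures, a 75% confidence interval with endpoint ratio $\rho<1+(\kappa-1)/4$ costs of the order of $n^2K(\kappa)/K(\rho)$ queries in the worst case. We also show that, for a class of symmetric random walks with power tails, the geometric discretization proposed by Chan, Deng and Lai is not linearly efficient along a sequence of thresholds of order $\sqrt{n\log n}$, and we find the exact power of $n$ that it requires there.

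*Keywords:* Efficient simulation; lower bounds; minimax estimation; regularly varying tails; sequential Monte Carlo

2020 Mathematics Subject Classification: Primary 65C05; Secondary 62C20, 60G50

## 1. Introduction

Many algorithms for rare events are guided by an approximation to Doob's h-transform. Let $Y_1,\dots,Y_n$, $n\ge2$, be a Markov chain with initial law $P_1$ and transition kernels $P_2,\dots,P_n$. A general stochastic sequence is covered by taking its whole past as the state. Let
$$\alpha=P\{Y_n\in\Gamma\}>0,\qquad h_k(y)=P\{Y_n\in\Gamma\mid Y_k=y\}.$$
In the terminology of Chan, Deng and Lai [5], an estimate $\hat\alpha$ is *$C_n$-efficient* if, for each $\epsilon>0$, it achieves
$$\operatorname{Var}(\hat\alpha)\le\epsilon\alpha^2\tag{1.1}$$
with $O(C_n)$ sample paths. It is *linearly efficient* if one can take $C_n=n$.

A main point of [5] is that, with resampling, one needs only two-sided bounds on $h_k$ rather than sharp asymptotics. After rescaling, their condition (2.4) says that we are given functions $g_k$ with
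$$g_k\le h_k\le\kappa g_k,\qquad 1\le k\le n,\tag{1.2}$$
for some $\kappa>1$. We always take $g_n=h_n=\mathbf I_\Gamma$. Theorem 1 of [5] states that the SISR estimate $\hat\alpha_B$ with $m$ particles satisfies
$$m\operatorname{Var}(\hat\alpha_B)\le n(\kappa^4+\kappa^6)(1+\kappa^2/m)^{n-2}\alpha^2,\tag{1.3}$$
and so is $n\kappa^6$-efficient. One may ask how far the power of $\kappa$ can be lowered. One may also ask whether better resampling, look-ahead or backtracking can remove the factor $n$, or the exponential growth that sets in when $m=o(n)$.

We answer these questions in the following model. Let $\mathcal C=\mathcal C(n,\kappa)$ be the class of problems satisfying (1.2). A *procedure* is given $n$, $\kappa$, the state spaces, $\Gamma$, $P_1$ and all the $g_k$, and it may randomize and compute without limit. It learns about the remaining kernels only through queries. A *query at stage $k$* names any state $y$ and returns the entire measure $P_{k+1}(y,\cdot)$. Thus one query pays for all sampling, density evaluation and one-step integration at that state. A procedure is *unbiased* if $E\hat\alpha=\alpha$ for every problem in $\mathcal C$; negative estimates are allowed. Throughout,
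$$d=n-1,\qquad K(x)=\frac{(x-1)^2}{4x},\qquad K=K(\kappa).$$

In Section 2 we prove that, among unbiased procedures making at most $m$ queries per stage,
$$\inf_{\hat\alpha}\ \sup_{\mathcal C}\frac{\operatorname{Var}(\hat\alpha)}{\alpha^2}=\Big(1+\frac Km\Big)^{d}-1,\tag{1.4}$$
and that SISR attains the infimum. This holds for every $n$, $m$ and $\kappa$, and SISR is likewise minimax for every moment of order $p>1$. Hence $n\kappa^6$ can be improved to $nK$ and no further.

Section 3 allows the queries to be allocated freely among the stages. For fixed $\kappa$ and $m$ proportional to $n$, SISR remains asymptotically minimax among unbiased procedures, for every convex Lipschitz loss. When $m/n\to\infty$, it is asymptotically minimax for relative mean squared error among all procedures. Section 4 determines the cost of a confidence interval to within universal constants. For wide intervals the optimal order is attained by the running maximum of the SISR normalizing constants. Section 5 shows that the dependence on $\kappa$ matters for the regularly varying random walks of [5], corrects a claim of linear efficiency made there, and discusses related work.

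## 2. A minimax theorem for SISR

Write $\Lambda(f)=\int f\,d\Lambda$. Start with $\Lambda_1=P_1$ and carry out the following steps for $k=1,\dots,d$.

1. **Sampling.** Let $Z_k=\Lambda_k(g_k)$. Draw $Y_k^{(1)},\dots,Y_k^{(m)}$ independently from $g_k(y)\Lambda_k(dy)/Z_k$.
2. **Updating.** Query these $m$ states and let
$$\Lambda_{k+1}=\frac{Z_k}{m}\sum_{j=1}^m\frac{P_{k+1}(Y_k^{(j)},\cdot)}{g_k(Y_k^{(j)})}.\tag{2.1}$$

The estimate is $\hat\alpha_B=Z_n:=\Lambda_n(g_n)$.

This is the procedure of [5, Section 2]. To see this, put $w_k=(P_{k+1}g_{k+1})/g_k$. Sampling at stage $k+1$ selects a parent $y$ with probability proportional to $w_k(y)$ and moves it by the law proportional to $g_{k+1}(y')P_{k+1}(y,dy')$. Moreover $Z_{k+1}/Z_k$ is the average of the $w_k(Y_k^{(j)})$. Multiplying any of $g_1,\dots,g_d$ by a constant leaves $\hat\alpha_B$ unchanged.

**Lemma 1.** *Assume (1.2). Let $\mathcal F_k$ be generated by the first $k$ sampling steps and let $M_k=\Lambda_{k+1}(h_{k+1})$. Then $(M_k)_{0\le k\le d}$ is a positive martingale with $M_0=\alpha$, $M_d=\hat\alpha_B$ and $Z_{k+1}\le M_k$. Given $\mathcal F_{k-1}$, the ratio $M_k/M_{k-1}$ is an average of $m$ i.i.d. variables with values in $[1,\kappa]$, divided by their expectation. Moreover,*
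$$m\operatorname{Var}(M_k\mid\mathcal F_{k-1})\le(M_{k-1}-Z_k)(\kappa Z_k-M_{k-1})\le\min\{KM_{k-1}^2,\ \kappa Z_kM_{k-1}\}.\tag{2.2}$$

*Proof.* By (1.2), $Z_k\le M_{k-1}\le\kappa Z_k$. Let $u_j=h_k(Y_k^{(j)})/g_k(Y_k^{(j)})\in[1,\kappa]$. Since $P_{k+1}h_{k+1}=h_k$, we have $M_k=Z_km^{-1}\sum_ju_j$, and positivity follows by induction.

Given $\mathcal F_{k-1}$, the $u_j$ are i.i.d. with mean $\bar u=M_{k-1}/Z_k$, because $h_k$ vanishes wherever $g_k$ does. Taking expectations in $(u_j-1)(\kappa-u_j)\ge0$ shows that their variance is at most $(\bar u-1)(\kappa-\bar u)$; this is the inequality of [2]. The last expression is at most $\kappa\bar u$. Its ratio to $\bar u^2$ has maximum $K$, attained at $\bar u=2\kappa/(\kappa+1)$. ∎

Our lower bounds use the following *survival problems*. The states are $1,\dots,L$ and an absorbing state $\partial$. We take $\Gamma=\{1,\dots,L\}$ and $Y_1$ uniform on $\Gamma$. From $Y_k=y\in\Gamma$, the chain moves to a uniform point of $\Gamma$ with probability $\varphi_k(y)$, and otherwise to $\partial$. Here $\varphi_k=1$ on a fraction $\theta_k$ of $\Gamma$, the *high* states, and $\varphi_k=1/s_k$ on the rest, where $s_k>1$. With $\mu_k(x)=x+(1-x)/s_k$,
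$$h_k(y)=\varphi_k(y)\prod_{j=k+1}^d\mu_j(\theta_j),\qquad\alpha=\alpha(\theta)=\prod_{j=1}^d\mu_j(\theta_j).\tag{2.3}$$
When $\theta_k=1/(s_k+1)$, the variable $\varphi_k$ has relative variance $K(s_k)$ under the uniform law on $\Gamma$.

For $k\le d$ let $g_k=G_k\mathbf I_\Gamma$, with $G_k$ constant. Call $\theta\in(0,1)^d$ *admissible* if
$$s_kG_k<\prod_{j=k+1}^d\mu_j(\theta_j)<\kappa G_k\qquad\text{for }1\le k\le d.\tag{2.4}$$
This is an open condition on $\theta$, and it implies (1.2). If all $s_k<\kappa$, any given $\theta$ is admissible for suitable $G_k$.

We fix the $s_k$ and $G_k$, round each $L\theta_k$ down, and place the high states uniformly at random, independently at different stages. The worst-case risk of a procedure is at least its average risk over these placements. Given the past answers, all unqueried states of a stage are exchangeable. Consequently, however the queries are chosen, the successive new answers at stage $k$ can be generated as draws without replacement from an urn of $L$ balls, of which $\lfloor L\theta_k\rfloor$ are high. The urns are independent of each other and of the random seed of the procedure.

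If $s_k$ and $\theta_k$ do not depend on $k$, we may instead use one placement for all stages. We call this the *homogeneous* problem; it has a single urn. In either case, a bounded number of draws can be replaced by independent Bernoulli trials, with an error in total variation that tends to $0$ as $L\to\infty$, uniformly in $\theta$.

**Theorem 1.** *Let $n\ge2$, $m\ge1$, $\kappa>1$ and $p>1$. Let $\xi_1,\dots,\xi_m$ be i.i.d., equal to $\kappa$ with probability $x$ and to $1$ otherwise, and put*
$$A_p=\max_{0\le x\le1}E\Big(\frac{\xi_1+\dots+\xi_m}{mE\xi_1}\Big)^p.$$
*Then, with the infimum taken over unbiased procedures making at most $m$ queries at each stage,*
$$\inf_{\hat\alpha}\ \sup_{\mathcal C}E|\hat\alpha/\alpha|^p=\sup_{\mathcal C}E(\hat\alpha_B/\alpha)^p=A_p^{\,d}.\tag{2.5}$$
*In particular $A_2=1+K/m$, and (1.4) holds.*

*Proof.* A variable with values in $[1,\kappa]$ is the conditional expectation of one with values in $\{1,\kappa\}$. Lemma 1 and Jensen's inequality therefore give $E(M_k^p\mid\mathcal F_{k-1})\le A_pM_{k-1}^p$, and so $E(\hat\alpha_B/\alpha)^p\le A_p^d$. The value of $A_2$ follows from the maximization in the proof of Lemma 1.

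For the lower bound, fix $s\in(1,\kappa)$ and $x\in(0,1)$. Let $s_k=s$, and choose the $G_k$ so that an open box around $(x,\dots,x)$ is admissible. The output of a procedure is a function of its seed and of $m$ draws from each of $d$ urns, and it is unbiased for the polynomial $\alpha(\theta)$ in (2.3).

For independent $J_k\sim\operatorname{Bin}(m,\theta_k)$, the statistic $\prod_k\mu_k(J_k/m)$ has mean $\alpha(\theta)$. Hence Lemma 2 below gives
$$\sup_{\mathcal C}E|\hat\alpha/\alpha|^p\ge\Big\{E\Big(\frac{\mu_1(J/m)}{\mu_1(x)}\Big)^p\Big\}^d,\qquad J\sim\operatorname{Bin}(m,x).$$
Now $s\mu_1(J/m)$ is an average of $m$ i.i.d. variables with values $s$ and $1$. Let $s\uparrow\kappa$ and maximize over $x$. ∎

The next lemma adapts the classical completeness argument for unbiased estimates [10]. It shows that unbiasedness on an arbitrarily small box is as restrictive as unbiasedness everywhere.

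**Lemma 2.** *Let $\Theta\subset(0,1)^r$ be an open box. Let $q$ be a polynomial, positive on $\Theta$, of degree at most $N$ in each variable. For each large $L$, let $T_L$ be an integrable function of a random seed and of $N$ draws without replacement from each of $r$ independent urns of size $L$, with high fractions $\theta_1,\dots,\theta_r$. Suppose that $ET_L=q(\theta)$ for all $\theta\in\Theta\cap L^{-1}\mathbb Z^r$.*

*There is a unique function $T$ such that $ET(J)=q(\theta)$ for all $\theta$ when the $J_k\sim\operatorname{Bin}(N,\theta_k)$ are independent. For every convex $\ell:\mathbb R\to\mathbb R$ and every $\theta\in\Theta$, with $\theta^L=\lfloor L\theta\rfloor/L$,*
$$\liminf_{L\to\infty}E_{\theta^L}\,\ell\big(T_L/q(\theta^L)\big)\ge E\,\ell\big(T(J)/q(\theta)\big).$$

*Proof.* Given the numbers $j=(j_1,\dots,j_r)$ of high draws, all their orders are equally likely. So the conditional mean $t_L(j)$ of $T_L$ does not depend on $\theta$. In terms of falling factorials, the probability of $i$ high draws from an urn with high fraction $x$ is
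$$B_{L,i}(x)=\binom Ni\frac{(Lx)_i(L-Lx)_{N-i}}{(L)_N}.$$
Thus $\sum_jt_L(j)\prod_kB_{L,j_k}(\theta_k)=q(\theta)$ on $\Theta\cap L^{-1}\mathbb Z^r$. For large $L$ this grid has more than $N$ values in each coordinate, so the equation is an identity of polynomials.

As $L\to\infty$, $B_{L,i}$ converges coefficientwise to $\binom Nix^i(1-x)^{N-i}$. These limits form a basis of the polynomials of degree at most $N$. Hence $T$ exists and is unique, and $t_L(j)\to T(j)$ for every $j$. Apply Jensen's inequality conditionally on the counts and let $L\to\infty$. ∎

## 3. Lower bounds under free allocation of the queries

Theorem 1 lets a procedure visit the stages in any order, but it fixes the budget of each stage. We now remove this restriction, and then the restriction to unbiased estimates.

### 3.1. Unbiased estimates with a fixed total budget

**Theorem 2.** *For all $n\ge2$, $m\ge1$ and $\kappa>1$, every unbiased procedure making at most $dm$ queries in total satisfies*
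$$\sup_{\mathcal C}E(\hat\alpha/\alpha)^2\ge\Big(1+\frac Km\Big)^d\exp\Big\{-\frac{dK^2}{(m+K)^2}\Big\}\ge\Big(1+\frac Km\Big)^{d/2}.\tag{3.1}$$

*Proof.* Let $N=dm$. Use the homogeneous problem with $1<s<\kappa$ and $\theta$ in an admissible interval around $1/(s+1)$. Then $\alpha=\mu(\theta)^d$, where $\mu=\mu_1$.

Let $\xi_1,\dots,\xi_N$ be i.i.d., equal to $1$ with probability $\theta$ and to $1/s$ otherwise. Let $e_i$ be the elementary symmetric polynomial of degree $i$. The statistic $T(J)$ of Lemma 2, with $r=1$, is $U=e_d(\xi)/\binom Nd$. Writing $\xi_j=\mu(\theta)(1+\chi_j)$ gives Hoeffding's decomposition [11]
$$U/\alpha=\sum_{i=0}^d\binom di\binom Ni^{-1}e_i(\chi),$$
whose terms are orthogonal. At $\theta=1/(s+1)$ we have $Ee_i(\chi)^2=\binom NiK(s)^i$. Therefore
$$E(U/\alpha)^2=\sum_{i=0}^d\binom di\Big(\frac{K(s)}m\Big)^i\prod_{l=0}^{i-1}\frac{1-l/d}{1-l/N}.\tag{3.2}$$

The product in (3.2) is at least $e^{-i(i-1)/d}$. To check this, let $f(i)=i(i-1)/d+\sum_{l<i}\log(1-l/d)$. Its increments are the values at $x=l/d$ of the concave function $2x+\log(1-x)$, which vanishes at $0$. They are thus first nonnegative and then nonpositive. Since $f(0)=0$ and $f(d)=d-1+\log(d!/d^d)\ge0$, we have $f\ge0$.

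Put $x=K(s)/(m+K(s))$ and $I\sim\operatorname{Bin}(d,x)$. By (3.2) and Jensen's inequality,
$$E(U/\alpha)^2\ge\Big(1+\frac{K(s)}m\Big)^dEe^{-I(I-1)/d}\ge\Big(1+\frac{K(s)}m\Big)^de^{-dx^2}.\tag{3.3}$$
Apply Lemma 2 and let $s\uparrow\kappa$. The second inequality in (3.1) follows from $-\log(1-x)\ge2x/(2-x)\ge2x^2$. ∎

Thus, for fixed $\kappa$, a worst-case variance that is exponential in $n/m$ is shared by all unbiased procedures with this budget. The next corollary extends the comparison to other losses. Let $W_t$ be log-normal, with $\log W_t\sim N(-t/2,t)$.

**Corollary 1.** *Fix $\kappa>1$ and a convex Lipschitz function $\ell$ on $\mathbb R$. Let $n,m\to\infty$ with $dK/m\to t\in(0,\infty)$. Then, with the infimum over unbiased procedures making at most $dm$ queries,*
$$\lim\ \inf_{\hat\alpha}\ \sup_{\mathcal C}E\ell(\hat\alpha/\alpha)=\lim\ \sup_{\mathcal C}E\ell(\hat\alpha_B/\alpha)=E\ell(W_t),$$
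*where both limits exist.*

*Proof.* We begin with the lower bound. In the proof of Theorem 2, split the $\xi_j$ into $d$ blocks of size $m$ and let $\Pi$ be the product of the block means. Let $t'=tK(s)/K$. Taylor expansion of the logarithm and Lyapunov's central limit theorem give $\Pi/\alpha\Rightarrow W_{t'}$. Moreover $E(\Pi/\alpha)^2=(1+K(s)/m)^d$ is bounded.

Since $U=E(\Pi\mid J)$, (3.3) yields
$$E(\Pi-U)^2/\alpha^2=E(\Pi/\alpha)^2-E(U/\alpha)^2\to0.$$
Hence $E\ell(U/\alpha)\to E\ell(W_{t'})$. By Lemma 2, $E\ell(U/\alpha)$ bounds the minimax risk from below for each $n$. Now let $s\uparrow\kappa$.

For the upper bound, fix $\tau>0$ and put $v(x,r)=E\ell(xW_r)$ for $x>0$ and $r\ge\tau$. Then $v\ge\ell$, $v_{xx}\ge0$ and $v_r=x^2v_{xx}/2$. As a function of $\log x$, $v_x$ is a Gaussian smoothing of a bounded function. Hence $|\partial_x^jv|\le Cx^{1-j}$ for $1\le j\le4$, and $|v_{rr}|\le Cx$. Here $C$ denotes constants depending only on $\ell$, $\tau$ and $\kappa$.

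Let $\xi=M_k/M_{k-1}$. By Lemma 1, $\xi\ge1/\kappa$, and given $\mathcal F_{k-1}$ it has mean $1$, variance at most $K/m$ and third absolute central moment at most $Cm^{-3/2}$. Taylor's formula at $x=M_{k-1}/\alpha$ gives
$$E[v(x\xi,r)\mid\mathcal F_{k-1}]\le v(x,r)+\frac Kmv_r(x,r)+Cxm^{-3/2}\le v\Big(x,r+\frac Km\Big)+Cxm^{-3/2}.$$
Iterating from $k=d$ down to $k=1$, we obtain
$$E\ell(\hat\alpha_B/\alpha)\le v(1,\tau+dK/m)+Cdm^{-3/2}$$
uniformly over $\mathcal C$. Let $n\to\infty$ and then $\tau\downarrow0$. ∎

For example, the minimax value of $E|\hat\alpha/\alpha-1|$ tends to $4\Phi(\sqrt t/2)-2$, where $\Phi$ is the standard normal distribution function.

### 3.2. Biased estimates and random budgets

**Theorem 3.** *For every $\kappa>1$ and $\epsilon\in(0,1)$ there is a constant $C$, not depending on $n$ or $N$, with the following property. If a procedure makes at most $N$ queries in expectation on every problem in $\mathcal C$, then*
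$$\sup_{\mathcal C}E(\hat\alpha/\alpha-1)^2\ge\frac{(1-\epsilon)d^2K}{N+Cd^2}.\tag{3.4}$$
*If the procedure is also unbiased, then $\sup_{\mathcal C}\operatorname{Var}(\hat\alpha)/\alpha^2\ge d^2K/N$.*

*Proof.* Denote the left side of (3.4) by $V$. Use the homogeneous problem with $1<s<\kappa$, and let
$$\theta_0=\frac1{s+1},\qquad G_k=\frac{\mu(\theta_0)^{d-k}}{\sqrt{s\kappa}},\qquad\Theta=[\theta_0-a/d,\ \theta_0+a/d].$$
On $\Theta$, each of $\mu(\theta)^j$ ($j\le d$), $\alpha'(\theta)$ and $\theta(1-\theta)$ is $1+O(a)$ times its value at $\theta_0$, with constants depending only on $s$. In particular, $\Theta$ is admissible if $a$ is small enough in terms of $s$ and $\kappa$.

Project the output onto $[0,1]$, which does not increase the loss. If the procedure asks for more than $N'$ queries, stop it and output $0$; this has probability at most $N/N'$. For fixed $d$ the loss is now bounded on $\Theta$. Take $N'$ large, then $L$ large, and replace the urn draws by Bernoulli($\theta$) trials. For any $\delta>0$ we obtain an estimate of $\alpha(\theta)$ from a bounded number of trials, whose relative mean squared error is at most $V+\delta$ and whose expected number of trials is at most $N+\delta$, throughout $\Theta$.

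The score of these observations is a stopped sum of independent centred variables. By Wald's identity, their Fisher information satisfies $I(\theta)\le(N+\delta)/\{\theta(1-\theta)\}$. The van Trees inequality [7] states that, for a smooth prior density $\lambda$ vanishing at the ends of $\Theta$,
$$\int E_\theta(\hat\alpha-\alpha(\theta))^2\lambda(\theta)\,d\theta\ge\frac{(\int\alpha'\lambda)^2}{\int I\lambda+\int(\lambda')^2/\lambda}.$$
Its regularity conditions hold because the likelihood is a polynomial of bounded degree. The squared-cosine prior has $\int(\lambda')^2/\lambda=\pi^2d^2/a^2$. Also
$$\theta_0(1-\theta_0)\{\alpha'(\theta_0)/\alpha(\theta_0)\}^2=d^2K(s).$$
Letting $\delta\downarrow0$, we obtain
$$V\ge(1-O(a))\frac{d^2K(s)}{N+\pi^2d^2/a^2}.$$
Choosing $s$ close to $\kappa$ and then $a$ small proves (3.4).

If the procedure is unbiased, apply (3.4) to the average of $r$ independent runs. This gives $V/r\ge(1-\epsilon)d^2K/(rN+Cd^2)$. Let $r\to\infty$ and then $\epsilon\downarrow0$. ∎

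For fixed $\kappa$, $N=dm$ and $m/n\to\infty$, the worst-case relative variance of SISR is $(1+o(1))d^2K/N$ by (1.4). In this regime, neither bias nor a random running time improves its leading constant.

## 4. Confidence intervals via the running maximum of SISR

Without any queries, (1.2) places $\alpha$ in $[Z_1,\kappa Z_1]$. We now find the cost of reducing the ratio of the endpoints from $\kappa$ to $\rho$. Let $N(n,\kappa,\rho)$ be the least $N$ for which some procedure, making at most $N$ queries, outputs a number $x$ with
$$P\{x\le\alpha\le\rho x\}\ge3/4\quad\text{for every problem in }\mathcal C.$$

For large $\rho$, the estimate $\hat\alpha_B$ is a poor basis for such an interval. In the limit of Corollary 1 its logarithm can have variance arbitrarily close to $t=dK/m$, so intervals proportional to $\hat\alpha_B$ need $\log\rho$ of order $\sqrt t$. The statistic
$$Z^*=\max_{1\le k\le n}Z_k,$$
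computed from the same run, achieves $\rho$ of order $t$ for large $t$. The reason is that, by (2.2), the martingale $M_k$ moves slowly for as long as the observable $Z_k$ stays small.

**Theorem 4.** *For all $n\ge2$, $\kappa>1$ and $1<\rho<1+(\kappa-1)/4$,*
$$\frac1{114}\cdot\frac{d^2K(\kappa)}{K(\rho)}\le N(n,\kappa,\rho)\le257\cdot\frac{d^2K(\kappa)}{K(\rho)}.\tag{4.1}$$
*For $\rho\ge16$, the upper bound is attained by the interval $[Z^*/8,\ \rho Z^*/8]$.*

*Proof.* For the upper bound, run SISR with $m=\lceil256\,dK(\kappa)/K(\rho)\rceil$. The number $dm$ of queries is at most the right side of (4.1).

Suppose first that $\rho<16$, so that $K(\rho)<4$. By (1.4), the relative variance of $\hat\alpha_B$ is at most $K(\rho)/128$. Put $\omega=(\rho-1)/(\rho+1)$, so that $\omega^2=K(\rho)/(1+K(\rho))$. The interval $[\hat\alpha_B/(1+\omega),\hat\alpha_B/(1-\omega)]$ has ratio $\rho$. By Chebyshev's inequality it misses $\alpha$ with probability at most $5/128$.

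Suppose next that $\rho\ge16$. Since $K(x)/x$ is increasing for $x>1$, we have $m\ge256\,d\kappa/\rho$. Lemma 1 gives $Z^*\le\max_kM_k$, so the maximal inequality yields $P\{Z^*>8\alpha\}\le1/8$.

Let $z=8\alpha/\rho\le\alpha/2$, and let $\tau$ be the smaller of $d$ and the first $k\ge0$ with $Z_{k+1}>z$. This is a stopping time, since $Z_{k+1}$ is $\mathcal F_k$-measurable. On $\{k\le\tau\}$ we have $Z_k\le z$. Hence, by (2.2),
$$E(M_\tau-\alpha)^2\le\frac{\kappa z}m\sum_{k=1}^dEM_{k-1}=\frac{d\kappa z\alpha}m.$$
On $\{Z^*\le z\}$ we have $\tau=d$ and $M_\tau=Z_n\le\alpha/2$. Therefore
$$P\{Z^*\le z\}\le\frac{4d\kappa z}{m\alpha}=\frac{32\,d\kappa}{m\rho}\le\frac18,$$
which completes the proof of the upper bound.

For the lower bound we construct two survival problems with the same $g_k$. The factor $\kappa$ must accommodate both the spread $s_k$ and the discrepancy between the two problems, so we let $s_k$ shrink as the discrepancy accumulates. Fix $\kappa'<\kappa$ and $R>\rho$ with $R-1\le(\kappa'-1)/4$. Let
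$$\delta=\frac{\sqrt R-1}d,\qquad r_k=1+(d-k)\delta,\qquad s_k=\frac{\kappa'}{r_k^2},\qquad\theta_k=\frac1{s_k+1}.$$
Define $x_k$ and $\theta_k'$ by
$$1+x_k=r_{k-1}^2/r_k^2=\mu_k(\theta'_k)/\mu_k(\theta_k).$$
Then
$$\frac{x_k}{s_k-1}=\frac{r_{k-1}^2-r_k^2}{\kappa'-r_k^2}\le\frac{R-1}{\kappa'-1}\le\frac14.$$
Since $\theta_k'-\theta_k=2s_kx_k/(s_k^2-1)$, we obtain
$$\frac{\theta_k'}{\theta_k}\ge1+x_k,\qquad\frac{1-\theta_k'}{1-\theta_k}=1-\frac{2x_k}{s_k-1}\ge\frac12,\qquad\frac{(\theta_k'-\theta_k)^2}{\theta_k(1-\theta_k)}=\frac{x_k^2}{K(s_k)}.\tag{4.2}$$
In particular $\theta_k'\in(0,1)$. Passing from $\theta$ to $\theta'$ multiplies the product in (2.4) by $r_k^2$, and multiplies $\alpha$ by $R$. Both vectors are therefore admissible for
$$G_k=(\kappa'/\kappa)^{1/2}s_k^{-1}\prod_{j>k}\mu_j(\theta_j).$$

We next bound the information in one query. We have
$$\frac{x_k^2}{1+x_k}=\Big(\frac{r_{k-1}}{r_k}-\frac{r_k}{r_{k-1}}\Big)^2\le\frac{4\delta^2}{r_k^2},\qquad K(s_k)=\frac{(\kappa'-r_k^2)^2}{4\kappa'r_k^2}\ge\frac{9K(\kappa')}{16r_k^2},$$
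and $\delta^2\le4K(R)/d^2$. By (4.2), the Kullback–Leibler divergence of Bernoulli($\theta_k$) from Bernoulli($\theta_k'$) is at most
$$\frac{(\theta_k'-\theta_k)^2}{\theta_k'(1-\theta_k')}\le\frac{2x_k^2}{(1+x_k)K(s_k)}\le\frac{57K(R)}{d^2K(\kappa')}=:D.$$
This bound does not depend on $k$. By the chain rule, the divergence after $N$ adaptively chosen trials is at most $ND$. By Pinsker's inequality, the total variation distance between the two laws of the output is at most $\sqrt{ND/2}+o(1)$ as $L\to\infty$.

For large $L$, an interval of ratio $\rho$ cannot contain both values of $\alpha$. Coverage $3/4$ thus forces this distance to be at least $1/2$, and so $N\ge1/(2D)$. Let $\kappa'\uparrow\kappa$ and $R\downarrow\rho$. ∎

## 5. An example and discussion

We first show that the rate $n\kappa$ is attained by SISR, up to a factor $n^{o(1)}$, for an ordinary heavy-tailed random walk. We then compare our results with earlier work.

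### 5.1. Regularly varying increments and geometric grids

Let $S_k=X_1+\dots+X_k$. The $X_i$ are i.i.d. and symmetric, with variance $1$, an everywhere positive density, and tail $\bar F(x)\sim cx^{-\gamma}$ for some $c>0$ and $\gamma>2$. Let $\alpha=P\{S_n\ge b\}$, $H(x,j)=P\{S_j\ge x\}$ and
$$g^*(x,j)=\bar\Phi(x/\sqrt j)+j\bar F(x)\mathbf I_{\{x\ge\sqrt j\}},\qquad\bar\Phi=1-\Phi.$$
Rozovskii's theorem [15] states that $H(x,j)/g^*(x,j)\to1$ uniformly in $x$ as $j\to\infty$. For fixed $j$, $H(x,j)\sim j\bar F(x)$ as $x\to\infty$. Hence there are positive constants $c_1,c_2$ with
$$c_1g^*(x,j)\le H(x,j)\le c_2g^*(x,j)\quad\text{for all }x\text{ and all }j\ge1.\tag{5.1}$$

Fix $\eta>1$, and let $\zeta(x)$ be the largest point of $\{-\infty,0,1,\eta,\eta^2,\dots\}$ not exceeding $x$. Equation (4.4) of [5] proposes
$$g_k(y)=g^*(\zeta(b-y),n-k),\qquad k<n.\tag{5.2}$$
It is asserted there that $\kappa$ then stays bounded, so that SISR is linearly efficient. However, the Gaussian term of $g^*$ can change by a power of $n$ across one cell. The next theorem shows that linear efficiency can fail as a result.

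**Theorem 5.** *For these random walks, let $\beta=\gamma/2-1$ and $a=\beta(1-\eta^{-2})$, and run SISR with (5.2).*

(i) *For fixed $\epsilon$, (1.1) holds for all $b$ with $m=O(n^{1+a}(\log n)^{\gamma/2})$ particles.*

(ii) *Let $b=\eta^i$, and let $n$ be the least integer with $2\beta n\log n\ge b^2$. Then, as $i\to\infty$, uniformly in $m$,*
$$\operatorname{Var}(\hat\alpha_B)/\alpha^2\ge n^{a+o(1)}\min(1,n/m).$$
*Along this sequence, the least $m$ satisfying (1.1) is therefore $n^{1+a+o(1)}$.*

*Proof.* (i) By (5.1), $g_k(y)/h_k(y)$ is within constant factors of $H(\zeta(x),j)/H(x,j)$, where $x=b-y$ and $j=n-k$. This ratio is at least $1$, and it is bounded for $x<1$. For $x\ge1$, put $z=x/\sqrt j$. Since $\zeta(x)\ge x/\eta$ and $\bar F(x/\eta)\le C\bar F(x)$, the ratio is at most
$$C+C\,\bar\Phi(z/\eta)/g^*(x,j).$$

Let $z_n=\sqrt{2\beta\log n}$. If $z\le z_n$, the last quotient is at most
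$$\bar\Phi(z/\eta)/\bar\Phi(z)\le Ce^{z^2(1-\eta^{-2})/2}\le Cn^a.$$
If $z>z_n$ and $n$ is large, then $g^*(x,j)\ge C^{-1}n^{-\beta}z^{-\gamma}$, and the quotient is at most
$$Cn^\beta z^\gamma e^{-z^2/(2\eta^2)}\le Cn^az_n^\gamma.$$
After rescaling $g_1,\dots,g_d$, (1.2) thus holds with $\kappa=O(n^a(\log n)^{\gamma/2})$. Apply Theorem 1.

(ii) Here $b^2/n\sim2\beta\log n$, so $\alpha=n^{-\beta+o(1)}$ by (5.1). Let $1\le k\le k_0:=\lfloor n/\log n\rfloor$. By the central limit theorem and positivity of the density, the events $\{0<S_k\le\sqrt k\}$ and $\{-\sqrt k\le S_k\le0\}$ have probabilities bounded away from $0$.

For large $n$, $\zeta(b-S_k)=b/\eta$ on the first event, and so $g_k(S_k)\ge n^{-\beta/\eta^2+o(1)}$ there. On the second event $\zeta(b-S_k)=b$, and both $g_k(S_k)$ and $h_k(S_k)$ are $n^{-\beta+o(1)}$. Hence, uniformly in $k\le k_0$,
$$E[g_k(S_k)]\,E[h_k^2(S_k)/g_k(S_k)]\ge n^{a+o(1)}\alpha^2.$$
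The conclusion follows from Lemma 3 below, since
$$\sum_{k\le k_0}m^{-1}(1-1/m)^{k-1}=1-(1-1/m)^{k_0}\ge\tfrac12\min(1,k_0/m).\qquad∎$$

**Lemma 3.** *If (1.2) holds and $g_1,\dots,g_d$ are strictly positive, then*
$$\operatorname{Var}(\hat\alpha_B)\ge\frac1m\sum_{k=1}^d\Big(1-\frac1m\Big)^{k-1}\Big\{E[g_k(Y_k)]\,E\Big[\frac{h_k^2(Y_k)}{g_k(Y_k)}\Big]-\alpha^2\Big\},$$
*and every summand is nonnegative.*

*Proof.* Let $u_k=h_k/g_k$ and
$$f_k(y,y')=\tfrac12\{u_k(y)-u_k(y')\}^2g_k(y)g_k(y')\ge0.$$
The proof of Lemma 1 shows that $\operatorname{Var}(M_k\mid\mathcal F_{k-1})=m^{-1}\Lambda_k^{\otimes2}(f_k)$. Dropping the diagonal terms in the tensor square of (2.1) gives the inequality of measures
$$E(\Lambda_{k+1}^{\otimes2}\mid\mathcal F_{k-1})\ge(1-1/m)(\Lambda_kP_{k+1})^{\otimes2}.$$
By induction, $E\Lambda_k^{\otimes2}(f_k)\ge(1-1/m)^{k-1}Ef_k(Y_k,Y_k')$, where $Y'_k$ is an independent copy of $Y_k$. The last expectation equals the expression in braces. Sum the variances of the martingale increments. ∎

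In the setting of (ii), direct Monte Carlo needs $n^{\beta+o(1)}$ paths, which is fewer than SISR with (5.2) whenever $\beta<\eta^2$. The defect lies in the grid. By (5.1), cells on which $g^*(\cdot,n-k)$ varies by a bounded factor restore linear efficiency. Theorem 5 does not affect the truncation schemes of [5] or the numerical study there, which uses a different grid and $b=n$.

### 5.2. Related works and discussion

Variance bounds of order $n/m$ for particle estimates are well established. Cérou, Del Moral and Guyader [4] derive them from an exact expansion of the second moment, and Lemma 3 retains the first-order terms of such an expansion. Whiteley and Lee [17] bound the growth rate of the variance in terms of the distance between a twisting function and the optimal one. The upper bound in Theorem 1 is of this familiar type. What is new is that its constant is exact and is matched by a lower bound for all unbiased procedures with the same budget at each stage.

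Several ingredients are borrowed. The optimality of symmetric unbiased statistics goes back to Halmos [10], and Kuntz, Crucinio and Johansen [12] prove a minimum-variance property of product-form Monte Carlo estimates. The log-normal limit for particle estimates with $m$ proportional to $n$ is due to Bérard, Del Moral and Doucet [1]. The upper bound in Corollary 1 uses the convexity argument known from misspecified volatility models [6].

Sinclair and Jerrum [16] showed that crude approximate counts can be refined at polynomial cost. Theorem 4 gives the optimal cost of such a refinement in our query model. For the related task of sampling with a constant-factor approximation of $h_k$, Golowich et al. [8] show that myopic particle methods need $\Omega(\log n/\log\log n)$ particles. Zhu and Lu [18] give exponential lower bounds for sampling under a different error condition. Le Fay, Chopin and Vihola [13] obtain a lower bound for a particular sequential Monte Carlo sampler. Guo et al. [9] bound the cost of estimating partition functions from Gibbs samples, using two instances and the chain rule for relative entropy, as in the last step of our proof of Theorem 4.

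The lower bounds in Theorems 1–4 concern the worst case over $\mathcal C$, for procedures that access the kernels one state at a time. They do not restrict methods that use further structure, such as the strongly efficient algorithms for i.i.d. regularly varying increments in [3, 14]. They show that such structure is needed to improve on linear efficiency. We have not determined the exact finite-sample minimax value under free allocation, which lies between the bounds of Theorems 1 and 2, or the best constants in (4.1).
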